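\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\theoremstyle{definition}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}

\title{Exact Privacy Conditions and Near-Optimal Noise Feedback for Randomly Scheduled Multi-robot Rendezvous given Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots that exchange noisy positions in order to meet disclose information about where they started. For planar robots with independent isotropic Gaussian priors, Liu, Kawano and Cao gave a sufficient condition for a randomly scheduled protocol to be $(\varepsilon,\delta)$-private in the sense of pointwise maximal leakage. We replace it by a necessary and sufficient condition, and we bound the probability that the leakage ever exceeds $\varepsilon$. We then optimize over the schedule, the Gaussian noise variances and the public part of the controller. Let $\kappa=\delta e^{\varepsilon}$. If the schedule and the variances do not depend on the messages, the least normalized mean-square error of the meeting point is $1/\kappa$, for $\kappa\ge2$ and $\delta\le1/2$. If they may depend on past messages, it lies between $\delta\log(1/\delta)/(\kappa+1)$ and $\delta\log(1/\delta)/(\kappa-1)$, for $\kappa>1$ and $\delta<1$. A distributed algorithm approaches this upper bound at any positive transmission rates, with privacy holding at all times simultaneously.
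\end{abstract}

\noindent\emph{Keywords:} Privacy, Robot rendezvous, Random scheduling, Pointwise maximal leakage, Noise feedback

\section{Introduction}
A team of robots that is to meet near the centroid of its starting positions has to communicate something about those positions. An eavesdropper can combine these messages with what is publicly known about the deployment. The designer therefore needs to know how much a given protocol leaks, and how accurate the meeting point can be under a given privacy requirement. We study both questions for robots that send positions perturbed by Gaussian noise at randomly chosen times.

\subsection{Literature Review}
Decaying noise is an established means of protecting initial states in consensus \citep{mo,nozari}. In particular, \citet{nozari} showed that differential privacy excludes exact averaging and optimized the accuracy of their algorithm. Pointwise maximal leakage (PML), due to \citet{pml}, measures disclosure relative to a prior. For a jointly Gaussian secret and observation, \citet{lkcgauss} computed the PML and characterized $(\varepsilon,\delta)$-PML privacy. Error bounds for private linear estimators followed in \citet{lkcest}.

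The closest work is \citet{lkc}, whose model we adopt. Their main theorem is a sufficient privacy condition under Bernoulli scheduling. They also prove rendezvous, and they leave the quantitative trade-off between privacy and performance open.

Adapting a sequence of releases to earlier outputs is familiar in differential privacy, through privacy filters \citep{rogers} and Brownian noise reduction \citep{whitehouse}. Filters driven by the realized privacy loss were studied by \citet{pan} and by \citet{taylor}; the latter show that such filters can permit arbitrarily many more releases. Our algorithm applies this stopping idea to PML. Under feedback the secret and the messages are no longer jointly Gaussian, so the Gaussian privacy conditions above do not apply. We use instead a flat mixture of likelihood ratios, a device from sequential analysis \citep{robbins,wang}. Our controller combines randomized gossip \citep{boyd} with dynamic average consensus \citep{zhu}.

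\subsection{Contribution}
All results concern planar robots with independent isotropic Gaussian priors and the Gaussian protocols of Definition~\ref{def:protocol}.

First, we determine exactly when the protocol of \citet{lkc} is private, for all values of its parameters (Theorem~\ref{thm:exact}). This strictly improves their main theorem whenever the transmission probability is below one. We also bound the leakage of that protocol along whole trajectories (Theorem~\ref{thm:path}).

Second, we show that no schedule chosen independently of the messages gives a normalized error below $e^{-\varepsilon}/\delta$ when $2e^{-\varepsilon}\le\delta\le1/2$ (Theorem~\ref{thm:open}).

Third, we show that choosing the noise variance by feedback replaces $1/\delta$ by $\log(1/\delta)$, and we prove a converse for all Gaussian protocols (Theorem~\ref{thm:main}). This is our main result. For $\delta e^\varepsilon>1$, the two bounds differ by the factor $(\delta e^\varepsilon+1)/(\delta e^\varepsilon-1)$, so the leading constant is sharp as $\delta e^\varepsilon\to\infty$.

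\subsection{Organization}
Section~\ref{sec:pre} sets up the protocols and privacy criteria. Section~\ref{sec:results} states the results, Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\bZ_+$ for the non-negative integers and $\cN(\mu,\Sigma)$ for a Gaussian law. Logarithms are natural. If $X\sim\cN(0,I_2)$, then $|X|^2/2$ has the unit exponential law $\mathrm{Exp}(1)$.

The robots $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. We assume $d_i:=\sum_ja_{ij}<1$ and put $\alpha_i:=1-d_i\in(0,1)$, $A:=[a_{ij}]$ and $D:=\mathrm{diag}(d_1,\dots,d_N)$.

\section{Problem Formulation}\label{sec:pre}
\subsection{Privacy Preserving Robot Rendezvous Problem}
Robot $i$ moves in $\bR^2$ according to
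\[
x_i(k+1)=x_i(k)+u_i(k).
\]
The initial positions are independent, with public laws $x_i(0)\sim\cN(\mu_i,r_iI_2)$, $r_i>0$. A protocol \emph{achieves rendezvous} if all $x_i(k)$ converge almost surely to one point $x^*$. Its \emph{error} is
\[
J:=\bE|x^*-\bar x|^2,\qquad \bar x:=\frac1N\sum_ix_i(0).
\]
Put $w_i:=2r_i/N^2$. Meeting at the average of the prior means requires no communication and has error $J_0:=\sum_iw_i$. We call $J/J_0$ the \emph{normalized error}.

\subsection{Random Scheduling}
Let $\gamma_i(k)\in\{0,1\}$ record whether robot $i$ transmits at time $k$. Its latest output is
\begin{equation}\label{eq:msg}
\tilde x_i(k)=\begin{cases}x_i(k)+\sigma_i(k)\zeta_i(k),&\gamma_i(k)=1,\\ \tilde x_i(k-1),&\gamma_i(k)=0,\end{cases}
\end{equation}
where $\tilde x_i(-1)=\mu_i$ and $\zeta_i(k)\sim\cN(0,I_2)$. The randomness used for scheduling is a public seed $\omega$. The seed, the initial positions and all $\zeta_i(k)$ are mutually independent. The information $\cI(t)$ of the eavesdropper is generated by $\omega$ and by the outputs and indicators of all robots up to time $t$; $\cI(-1)$ is generated by $\omega$ alone.

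\begin{secdefn}\label{def:protocol}
A \emph{Gaussian protocol} uses the outputs \eqref{eq:msg} and the inputs
\[
u_i(k)=-d_ix_i(k)+g_i(k),
\]
where $\gamma_i(k)$ and $\sigma_i(k)>0$ are $\cI(k-1)$-measurable and $g_i(k)$ is $\cI(k)$-measurable. It is \emph{open-loop} if all $\gamma_i(k)$ and $\sigma_i(k)$ are functions of $\omega$ alone.
\end{secdefn}

Open-loop schedules may be correlated across robots and over time. The protocol of \citet{lkc}, which we call the \emph{baseline protocol}, is the open-loop protocol whose seed consists of independent $\gamma_i(k)\sim\mathrm{Bernoulli}(p_i)$, with
\[
\sigma_i^2(k)=\sigma_i^2q_i^{2k},\qquad g_i(k)=\sum_ja_{ij}\tilde x_j(k),
\]
where $p_i\in(0,1]$, $\sigma_i>0$ and $q_i\in(0,1)$.

\subsection{Pointwise Maximal Leakage}
Let $f_i$ be the prior density of $x_i(0)$. The PML of robot $i$ at time $t$ is
\[
\ell_i(t):=\log\operatorname*{ess\,sup}_{x\in\bR^2}\frac{f_i(x\mid\cI(t))}{f_i(x)}.
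\]

\begin{secdefn}\label{def:privacy}
Robot $i$ is \emph{$(\varepsilon_i,\delta_i)$-PML private} if $\bP[\ell_i(t)>\varepsilon_i]\le\delta_i$ for every $t\in\bZ_+$. It is \emph{pathwise} $(\varepsilon_i,\delta_i)$-PML private if $\bP[\sup_t\ell_i(t)>\varepsilon_i]\le\delta_i$. A protocol is (pathwise) private if every robot is.
\end{secdefn}

The first notion is that of \citet{lkc}. As in their proofs, the probability includes the draw of the initial positions. The second notion is stronger, since it covers an eavesdropper who acts at the most revealing moment. For the baseline protocol and for our algorithm, the posterior does not depend on future indicators, so disclosing $\omega$ in advance does not change the leakage. Throughout, we write
\[
\kappa_i:=\delta_ie^{\varepsilon_i}.
\]

\begin{secprob}
We address two questions.
\begin{itemize}
\item For exactly which parameters is the baseline protocol private, and what does it guarantee pathwise?
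\item How small can $J$ be for a private Gaussian protocol, with and without feedback?
\end{itemize}
\end{secprob}

\section{Main Results}\label{sec:results}
We first treat privacy, for the baseline protocol and for a new algorithm. We then turn to rendezvous and its accuracy.

\subsection{Privacy Analysis}
For the baseline protocol, put $\rho_i:=\alpha_i^2/q_i^2$ and, if $\rho_i<1$,
\[
\bar S_i:=\frac{r_i}{\sigma_i^2(1-\rho_i)}.
\]

\begin{secthm}\label{thm:exact}
Let $\varepsilon_i\ge0$. Under the baseline protocol, robot $i$ is $(\varepsilon_i,\delta_i)$-PML private if and only if
\begin{equation}\label{eq:exact}
\delta_i\ge\delta_i^*:=\bE\min\Big\{1,\ e^{-\varepsilon_i}\Big(1+\frac{r_i}{\sigma_i^2}\sum_{k=0}^\infty\gamma_i(k)\rho_i^k\Big)\Big\}.
\end{equation}
If $q_i\le\alpha_i$, then $\delta_i^*=1$. If $q_i>\alpha_i$ and $\varepsilon_i\ge\log(1+\bar S_i)$, then
\begin{equation}\label{eq:closed}
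\delta_i^*=e^{-\varepsilon_i}(1+p_i\bar S_i).
\end{equation}
\end{secthm}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{secrem}
The hypotheses of \eqref{eq:closed} are those of \citet[Theorem~3.1]{lkc}. The $\chi^2_2$ distribution function is $1-e^{-x/2}$, so their sufficient condition reads
\begin{equation}\label{eq:old}
\delta_i\ge\sum_{k=0}^\infty p_i(1-p_i)^ke^{-\varepsilon_i}(1+\bar S_i\rho_i^k)
=e^{-\varepsilon_i}\Big(1+\frac{p_i\bar S_i}{1-(1-p_i)\rho_i}\Big).
\end{equation}
This threshold exceeds \eqref{eq:closed} for every $p_i<1$. The ratio of the two is unbounded as $p_i\to0$ and $\rho_i\to1$ with $p_i\bar S_i\ge1$.
\end{secrem}

The leakage is not monotone in time, so Theorem~\ref{thm:exact} does not control its maximum. The next result does.

\begin{secthm}\label{thm:path}
Under the baseline protocol with $q_i>\alpha_i$, for every $\varepsilon_i>0$,
\begin{equation}\label{eq:path}
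\bP\big[\sup_t\ell_i(t)>\varepsilon_i\big]\le e^{-\varepsilon_i}\Big(1+p_i\bar S_i+\varepsilon_i+2(1+\varepsilon_i)\log\frac1{1-\rho_i}\Big).
\end{equation}
Some dependence on $\rho_i$ is necessary: if $p_i=1$ and $\rho_i\uparrow1$ with $\bar S_i$ and $\varepsilon_i$ fixed, the left side tends to $1$, although $\delta_i^*$ stays constant.
\end{secthm}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

To improve on the baseline protocol, we use the fact that a robot can compute its own leakage. In any Gaussian protocol,
\begin{equation}\label{eq:split}
x_i(k)=c_i(k)+\alpha_i^k\sqrt{r_i}\,X_i,\qquad X_i:=\frac{x_i(0)-\mu_i}{\sqrt{r_i}},
\end{equation}
where $c_i(0)=\mu_i$ and $c_i(k+1)=\alpha_ic_i(k)+g_i(k)$ are public. Define the \emph{precision} and the normalized output by
\[
h_i(k):=\gamma_i(k)\frac{r_i\alpha_i^{2k}}{\sigma_i^2(k)},\qquad z_i(k):=\frac{\tilde x_i(k)-c_i(k)}{\alpha_i^k\sqrt{r_i}},
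\]
and put
\begin{equation}\label{eq:Sm}
S_i(t):=\sum_{k=0}^th_i(k),\qquad m_i(t):=\frac{\sum_{k=0}^th_i(k)z_i(k)}{1+S_i(t)}.
\end{equation}
By Lemma~\ref{lem:post}, $\ell_i(t)=0$ if $S_i(t)=0$, and otherwise
\begin{equation}\label{eq:leak}
\ell_i(t)=\log(1+S_i(t))+\xi_i(t),\qquad \xi_i(t):=\frac{1+S_i(t)}{2S_i(t)}|m_i(t)|^2.
\end{equation}

In an open-loop protocol $\xi_i(t)$ is $\mathrm{Exp}(1)$. The designer must reserve $\log(1/\delta_i)$ of the budget for it, and most runs leave this reserve unused. Our algorithm observes $\xi_i(t)$ and spends what is left.

Assume $\kappa_i>1$ and $\delta_i<1$ for all $i$. Choose $H>0$ and a margin $\theta\in(0,1)$ with $\kappa_ie^{-2\theta}>1$ for all $i$, and set
\[
\varepsilon_i':=\varepsilon_i-\theta,\quad\delta_i':=\delta_ie^{-\theta},\quad\kappa_i':=\delta_i'e^{\varepsilon_i'},\quad L_i':=\log(1/\delta_i').
\]
Choose a step size $\eta_i\in(0,\theta/4]$ such that
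\begin{equation}\label{eq:eta}
2\bar n_i\exp\Big(-\frac{\kappa_i'\theta^2}{24\eta_i(2L_i'+1)}\Big)\le\delta_i-\delta_i',\qquad
\bar n_i:=\Bigg\lceil\frac{\log\frac{e^{\varepsilon_i'}-1}{\kappa_i'-1}}{\log(1+\eta_i)}\Bigg\rceil.
\end{equation}
Every sufficiently small $\eta_i$ qualifies, since $\bar n_i=O(1/\eta_i)$.

Number the messages of robot $i$ by $n=0,1,\dots$. Let $h_{i,n}$ be the precision of message $n$, and let $S_{i,n}$, $m_{i,n}$, $\xi_{i,n}$, $\ell_{i,n}$ be the values of \eqref{eq:Sm} and \eqref{eq:leak} just after it. With $T_i:=\min\{n:\ell_{i,n}\ge\varepsilon_i'\}$, the robot uses
\begin{equation}\label{eq:rule}
h_{i,n}=\begin{cases}\kappa_i'-1,&n=0,\\ \eta_iS_{i,n-1},&1\le n\le T_i,\\ R_id_i\alpha_i^{\,n-T_i-1},&n>T_i,\end{cases}
\qquad R_i:=\begin{cases}\eta_iS_{i,T_i},&T_i\ge1,\\ H,&T_i=0.\end{cases}
\end{equation}
Whether $n\le T_i$ is known before message $n$ is sent. The messages after $T_i$ have total precision $R_i$, and they keep the consensus iteration running. The controller is
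\begin{equation}\label{eq:ctrl}
\begin{aligned}
c_i(k+1)&=c_i(k)+\sum_ja_{ij}\gamma_i(k)\gamma_j(k)\big(\tilde x_j(k)-\tilde x_i(k)\big)\\
&\qquad+\sqrt{r_i}\big(m_i(k)-m_i(k-1)\big),\\
u_i(k)&=c_i(k+1)-c_i(k)-d_i\big(x_i(k)-c_i(k)\big).
\end{aligned}
\end{equation}
Algorithm~\ref{alg} collects these steps. It is a Gaussian protocol with $g_i(k)=c_i(k+1)-\alpha_ic_i(k)$, and each robot uses only its own data and the messages of its neighbors.

\begin{algorithm}[t]
\caption{Randomly scheduled rendezvous with noise feedback (robot $i$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $p_i\in(0,1]$; $(\varepsilon_i,\delta_i)$; $\theta$, $\eta_i$, $H$ as above.
\STATE $c_i(0)\gets\mu_i$, $m_i(-1)\gets0$, $n\gets0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw an independent $\gamma_i(k)\sim\mathrm{Bernoulli}(p_i)$.
\IF{$\gamma_i(k)=1$}
\STATE Take $h_{i,n}$ from \eqref{eq:rule} and set $\sigma_i^2(k)\gets r_i\alpha_i^{2k}/h_{i,n}$.
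\STATE Send $\tilde x_i(k)=x_i(k)+\sigma_i(k)\zeta_i(k)$ and set $n\gets n+1$.
\ENDIF
\STATE Update $S_i(k)$, $m_i(k)$, $\ell_i(k)$ by \eqref{eq:Sm} and \eqref{eq:leak}.
\STATE Receive the neighbors' messages and apply \eqref{eq:ctrl}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{secthm}\label{thm:alg}
Let $\kappa_i>1$ and $\delta_i<1$ for all $i$. Under Algorithm~\ref{alg}, $T_i\le\bar n_i$, and every robot $i$ is pathwise $(\varepsilon_i,\delta_i)$-PML private.
\end{secthm}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\begin{secrem}
For $\delta_i<1$, the baseline protocol also needs $\kappa_i>1$, by \eqref{eq:exact}. So does every pathwise private Gaussian protocol in which robot $i$ transmits almost surely. Indeed, by Lemma~\ref{lem:post}, $X_i$ still has its prior law just before the first message. Given the past, that message therefore has leakage $\log(1+h)+\mathrm{Exp}(1)$ for some $h>0$.
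\end{secrem}

\subsection{Rendezvous Analysis}
We begin with the best accuracy available without feedback.

\begin{secthm}\label{thm:open}
Let $\kappa_i\ge2$ and $\delta_i\le1/2$ for all $i$. The least error of a private open-loop Gaussian protocol that achieves rendezvous is
\[
J_{\rm ol}=\sum_i\frac{w_i}{\kappa_i}.
\]
It is attained under Bernoulli scheduling with any $p_i\in(0,1]$. The baseline protocol with $p_i=1$, $q_i=\sqrt{\alpha_i}$ and $\sigma_i^2=r_i/(d_i(\kappa_i-1))$ is private and has error $\sum_iw_i/(\kappa_i-1)$.
\end{secthm}
\begin{proof}See Appendix~\ref{app:open}.\end{proof}

Thus, although lowering $p_i$ at fixed noise lowers $\delta_i^*$, in this range it does not improve the best privacy available at a given accuracy. Feedback does, as our main theorem shows.

\begin{secthm}\label{thm:main}
Let $\varepsilon_i\ge0$ and $\delta_i\in(0,1)$ for all $i$.
\begin{enumerate}
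\item[(i)] Every private Gaussian protocol that achieves rendezvous satisfies
\[
J\ge\sum_iw_i\frac{\delta_i\log(1/\delta_i)}{\kappa_i+1}.
\]
\item[(ii)] Let $\kappa_i>1$ for all $i$. For any $p_i\in(0,1]$, Algorithm~\ref{alg} achieves rendezvous, $\bE|x_i(k)-x^*|^2$ decays geometrically, and
\begin{equation}\label{eq:ach}
J\le\sum_iw_i\Big(\frac{\delta_i'L_i'}{\kappa_i'-1}+\frac{\delta_i'}{\kappa_i'+H}\Big).
\end{equation}
\end{enumerate}
Consequently, if all $\kappa_i>1$, the infimum $J_{\rm fb}$ of $J$ over private Gaussian protocols that achieve rendezvous satisfies
\begin{equation}\label{eq:sandwich}
\sum_iw_i\frac{\delta_i\log(1/\delta_i)}{\kappa_i+1}\le J_{\rm fb}\le\sum_iw_i\frac{\delta_i\log(1/\delta_i)}{\kappa_i-1}.
\end{equation}
The same bounds hold if pathwise privacy and Bernoulli scheduling with prescribed $p_i\in(0,1]$ are required.
\end{secthm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

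For design, it is convenient to fix the accuracy and solve for the budget.

\begin{seccor}\label{cor:budget}
Let all robots share $(\varepsilon,\delta)$ with $0<\delta\le1/2$, and require rendezvous with $J/J_0\le\Delta$, where $0<\Delta<1/2$. The infimal budgets of open-loop and of general Gaussian protocols satisfy
\[
e^{\varepsilon_{\rm ol}}=\frac1{\delta\Delta},\qquad
\Big|e^{\varepsilon_{\rm fb}}-\frac{\log(1/\delta)}{\Delta}\Big|\le\frac1\delta.
\]
In particular, for fixed $\delta$ and $\Delta\to0$, we have $\varepsilon_{\rm fb}=\log(1/\Delta)+\log\log(1/\delta)+o(1)$, whereas $\varepsilon_{\rm ol}=\log(1/\Delta)+\log(1/\delta)$.
\end{seccor}
\begin{proof}
Privacy is preserved when $\varepsilon$ increases. Hence Theorem~\ref{thm:open} shows that an open-loop protocol exists exactly when $\kappa\ge1/\Delta$. By Theorem~\ref{thm:main}, $\kappa+1\ge\delta\log(1/\delta)/\Delta$ is necessary in general, and $\kappa-1>\delta\log(1/\delta)/\Delta$ is sufficient.
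\end{proof}

\begin{secrem}
A large $H$ discloses $x_i(0)$ accurately on the event $T_i=0$, which is charged to $\delta_i$. The gain does not depend on this: for every $H>0$, the bracket in \eqref{eq:ach} is at most $\delta_i'(L_i'+1)/(\kappa_i'-1)$. It comes from raising the leakage close to $\varepsilon_i$ in the other runs. Like the results of \citet{lkc}, ours bound the tail of the leakage of the transcript. Such bounds need not survive post-processing \citep{envelope}.
\end{secrem}

\section{Numerical Examples}\label{sec:num}
The numbers below are evaluations of the formulas above; no simulation is involved. We take the five-robot example of \citet[Section~4]{lkc}, in which $r_i=3$ and $\alpha=(0.4,0.5,0.2,0.2,0.5)$, so that $J_0=1.2$.

That example uses $p_i=0.6$, $q_i=0.9$ and $\sigma_i=1$ for the target $(\varepsilon_i,\delta_i)=(5,0.015)$. Formula \eqref{eq:closed} gives
\[
\delta^*\approx(0.0219,\ 0.0243,\ 0.0195,\ 0.0195,\ 0.0243),
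\]
so those parameters miss the target. The least variances $\sigma_i^2$ that meet it are approximately $(1.83,2.12,1.54,1.54,2.12)$. Condition \eqref{eq:old} would require approximately $(1.99,2.42,1.58,1.58,2.42)$.

Theorems~\ref{thm:open} and~\ref{thm:main} give the following errors.
\begin{center}
\begin{tabular}{cccc}
\hline
$(\varepsilon,\delta)$&$J_{\rm ol}$&lower bound on $J_{\rm fb}$&upper bound on $J_{\rm fb}$\\ \hline
$(5,\,0.015)$&$0.539$&$0.0234$&$0.0617$\\
$(15,\,10^{-4})$&$3.67\times10^{-3}$&$3.37\times10^{-6}$&$3.40\times10^{-6}$\\ \hline
\end{tabular}
\end{center}
In the second row, $\theta=0.5$ and $\eta_i=0.003$ satisfy \eqref{eq:eta} with $\bar n_i=3245$. With $H=1$, \eqref{eq:ach} gives $J\le6.6\times10^{-6}$. This is more than $500$ times smaller than the error of any private open-loop Gaussian protocol.

\section{Conclusion}\label{sec:con}
For planar robots with independent isotropic Gaussian priors, we have found the exact privacy condition of the randomized scheduling protocol and a pathwise guarantee for it. We have also shown that noise feedback reduces the dependence of the error on the failure probability from $1/\delta$ to $\log(1/\delta)$. Among Gaussian protocols, the constant is optimal as $\delta e^\varepsilon\to\infty$. The converse does not cover non-Gaussian messages, and we have not optimized the speed of convergence.

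\appendix
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Removing the public part of the state as in \eqref{eq:split} is the innovation argument of \citet{lkc}. For deterministic precisions, \eqref{eq:leak} is a case of \citet[Theorem~3.2]{lkcgauss}. We need a version that allows feedback. Put $\tau(s):=s/(1+s)$.

\begin{seclem}\label{lem:post}
The following hold for every Gaussian protocol.
\begin{enumerate}
\item[(a)] Given $\cI(t)$, the $X_i$ are independent with laws $\cN\big(m_i(t),(1+S_i(t))^{-1}I_2\big)$.
\item[(b)] If $S_i(t)=0$, then $\ell_i(t)=0$. If $S_i(t)>0$, then \eqref{eq:leak} holds and
\begin{equation}\label{eq:mart}
\bE\big[e^{|X_i|^2/2}\mid\cI(t)\big]=\frac{e^{\ell_i(t)}}{S_i(t)}.
\end{equation}
\item[(c)] If the protocol is open-loop, then, given $\omega$, the sequence $m_i(t)$ has the law of $B(\tau(S_i(t)))$, where $B$ is a standard planar Brownian motion. In particular, $\xi_i(t)\sim\mathrm{Exp}(1)$ when $S_i(t)>0$.
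\end{enumerate}
\end{seclem}
\begin{proof}
(a) The claim holds at $t=-1$ with $S_i=0$ and $m_i=0$. Given $\cI(t-1)$, the quantities $c_i(t)$ and $h_i(t)$ are known. The new messages are therefore equivalent to
\[
z_i(t)=X_i+h_i(t)^{-1/2}\zeta_i(t)\qquad\text{for those $i$ with }\gamma_i(t)=1.
\]
The $\zeta_i(t)$ are independent of each other and of the past and the initial positions. Bayes' rule acts separately on each Gaussian factor and gives \eqref{eq:Sm}.

(b) Drop the indices. If $S=0$, the posterior is the prior. Otherwise, the ratio of posterior to prior density of $X$ is
\[
(1+S)e^{-(1+S)|x-m|^2/2+|x|^2/2}=(1+S)e^{\xi}\,e^{-S|x-m/\tau(S)|^2/2}.
\]
This ratio is unchanged by the affine map from $X$ to $x_i(0)$, so its maximum gives \eqref{eq:leak}. Its integral against $dx/(2\pi)$ is the left side of \eqref{eq:mart}, and it equals $(1+S)e^\xi/S$.

(c) Given $\omega$, the process $(1+S(t))m(t)=S(t)X+\sum_{k\le t}\sqrt{h(k)}\,\zeta(k)$ is centered Gaussian. Its covariance at times $s\le t$ is $S(s)(1+S(t))I_2$. Hence the covariance of $m(s)$ and $m(t)$ is $\tau(S(s))I_2$.
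\end{proof}

The variable $e^{|X_i|^2/2}$ has infinite mean. We use only the tower property for it, which holds for all non-negative variables.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
By parts (b) and (c), every open-loop protocol satisfies
\begin{equation}\label{eq:tail}
\bP[\ell_i(t)>\varepsilon_i]=\bE\Big[\mathbf 1_{\{S_i(t)>0\}}\min\big\{1,e^{-\varepsilon_i}(1+S_i(t))\big\}\Big].
\end{equation}
For the baseline protocol, $S_i(t)$ increases to $S_i(\infty)=(r_i/\sigma_i^2)\sum_k\gamma_i(k)\rho_i^k$, which is positive almost surely. By monotone convergence, the supremum of \eqref{eq:tail} over $t$ is $\delta_i^*$.

If $q_i\le\alpha_i$, then $\rho_i\ge1$. Almost surely there are infinitely many transmissions, so $S_i(\infty)=\infty$ and $\delta_i^*=1$. If $q_i>\alpha_i$, then $S_i(\infty)\le\bar S_i$ and $\bE S_i(\infty)=p_i\bar S_i$. When also $\varepsilon_i\ge\log(1+\bar S_i)$, the minimum in \eqref{eq:exact} always equals its second argument, which gives \eqref{eq:closed}.\qed

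\section{Proof of Theorem~\ref{thm:path}}\label{app:path}
Drop the index $i$ and condition on $\omega$. Let $s_0$ be the precision of the first message and let $s_1:=S(\infty)$. Then $s_1/s_0\le1/(1-\rho)$, and the mean of $s_1$ over $\omega$ is $p\bar S$. It therefore suffices to prove
\begin{equation}\label{eq:cond}
\bP\big[\sup_t\ell(t)>\varepsilon\mid\omega\big]\le e^{-\varepsilon}\Big(1+s_1+\varepsilon+2(1+\varepsilon)\log\frac{s_1}{s_0}\Big).
\end{equation}
We may assume $\log(1+s_1)<\varepsilon$, since otherwise the right side exceeds $1$.

We run the precision backwards. Put $s(y):=1/(e^y-1)$, so that $\tau(s(y))=e^{-y}$ and $\dot s=-s(1+s)$. Define $y_1\le y_0$ by $s(y_j)=s_j$. By time inversion of Brownian motion, $Z(y):=e^{y/2}B(e^{-y})$ is a stationary Ornstein--Uhlenbeck process, $dZ=-\frac12Z\,dy+d\tilde B$. Thus $\xi(y):=|Z(y)|^2/2$ is $\mathrm{Exp}(1)$ for each $y$, has drift $1-\xi$, and has quadratic variation $2\xi\,dy$. By Lemma~\ref{lem:post}, the left side of \eqref{eq:cond} is at most the probability that
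\[
\xi(y)\ge b(y):=\varepsilon-\log(1+s(y))\quad\text{for some }y\in[y_1,y_0].
\]
On this interval $0<b<\varepsilon$ and $\dot b=s$.

Let $\nu:=(1+s)/\varepsilon$, so that $\dot\nu=-s\nu$, and let $F:=\exp((1+\nu)(\xi-b))$. By It\^o's formula, the drift of $F$ is
\[
F\big[(1+\nu)(1-s+\nu\xi)+s\nu(b-\xi)\big].
\]
On $\{\xi<b\}$ we have $\nu\xi\le1+s$, so there the drift is at most
\[
G:=\mathbf 1_{\{\xi<b\}}F\big[2(1+\nu)+s\nu(b-\xi)\big]\ge0.
\]
Integration against the exponential density gives
\[
\bE[F;\xi<b]\le\frac{e^{-b}}{\nu},\qquad\bE[(b-\xi)F;\xi<b]\le\frac{e^{-b}}{\nu^2}.
\]
Since $e^{-b}=e^{-\varepsilon}(1+s)$, it follows that
\[
\bE G\le e^{-\varepsilon}\big[2(1+s)+(2+s)\varepsilon\big]\le2e^{-\varepsilon}(1+\varepsilon)(1+s).
\]
On $\{\xi(y_1)<b(y_1)\}$, stop $F$ when $\xi$ first reaches $b$, or at $y_0$ if it does not. The stopped stochastic integral has a bounded integrand and hence mean zero. Moreover, $F\ge0$, and $F=1$ at a crossing. The crossing probability is therefore at most
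\[
\bP[\xi(y_1)\ge b(y_1)]+\bE[F(y_1);\xi(y_1)<b(y_1)]+\int_{y_1}^{y_0}\bE G\,dy.
\]
The first two terms sum to at most $e^{-\varepsilon}(1+s_1+\varepsilon)$, and $\int_{y_1}^{y_0}(1+s)\,dy=\log(s_1/s_0)$. This proves \eqref{eq:cond}.

For the last claim, let $p=1$. The values $S(t)=\bar S(1-\rho^{t+1})$ form a grid in $(0,\bar S)$ of mesh at most $\bar S(1-\rho)$. Use one Brownian motion $B$ for all $\rho$. By continuity, the supremum of $|B(\tau)|^2/(2\tau)$ over the image of the grid tends, as $\rho\uparrow1$, to its supremum over $0<\tau<\tau(\bar S)$. The latter is almost surely infinite by the law of the iterated logarithm at zero. Meanwhile, $\delta^*=\min\{1,e^{-\varepsilon}(1+\bar S)\}$ does not depend on $\rho$.\qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
Drop the index $i$ and condition on $\omega$. Almost surely this fixes infinitely many transmission times $k_0<k_1<\cdots$. The leakage is zero before $k_0$ and changes only at these times.

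For $n\le T$ we have $S_n=(\kappa'-1)(1+\eta)^n$ and $\ell_n\ge\log(1+S_n)$. The definition of $\bar n$ then gives $T\le\bar n$. Also, $\ell_0=\log\kappa'+\xi_0$ with $\xi_0\sim\mathrm{Exp}(1)$, and $\varepsilon'-\log\kappa'=L'$. Hence
\begin{equation}\label{eq:T0}
\{T=0\}=\{\xi_0\ge L'\},\qquad\bP[T=0]=\delta'.
\end{equation}

Fix $j\in\{0,\dots,\bar n-1\}$. Let $\hat h_n$ be the deterministic precisions that \eqref{eq:rule} prescribes when $T=j+1$. Construct $\hat S_n$, $\hat m_n$, $\hat\xi_n$, $\hat\ell_n$ from the observations $X+\hat h_n^{-1/2}\zeta(k_n)$, and put $\hat\tau_n:=\tau(\hat S_n)$. On $\{T=j+1\}$, this auxiliary process coincides with the actual one. Without conditioning on $T$, the calculation in Lemma~\ref{lem:post}(c) shows that $(\hat m_n)$ has the law of $(B(\hat\tau_n))$. Since $\hat S_\infty=(1+\eta)^2\hat S_j$,
\begin{equation}\label{eq:step}
\log\frac{1+\hat S_\infty}{1+\hat S_j}\le2\eta\le\frac\theta2,\qquad
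\frac{\hat\tau_\infty-\hat\tau_j}{\hat\tau_j}=\frac{\hat S_\infty-\hat S_j}{\hat S_j(1+\hat S_\infty)}\le\frac{3\eta}{\kappa'}.
\end{equation}

Let $\beta:=\sqrt{2L'+\theta}-\sqrt{2L'}$, so that $\beta^2\ge\theta^2/(4(2L'+1))$, and define
\[
E_j:=\Big\{\sup_{n>j}|\hat m_n-\hat m_j|>\beta\sqrt{\hat\tau_j}\Big\}.
\]
L\'evy's maximal inequality gives $\bP[\sup_{t\le v}|B(t)|>x]\le2\bP[|B(v)|>x]=2e^{-x^2/(2v)}$. Together with \eqref{eq:step}, this yields
\[
\bP[E_j]\le2\exp\Big(-\frac{\kappa'\beta^2}{6\eta}\Big)\le2\exp\Big(-\frac{\kappa'\theta^2}{24\eta(2L'+1)}\Big).
\]

Suppose that $T=j+1$ and $E_j$ does not occur. For $n\le j$ we have $\ell_n<\varepsilon'$. In particular $\xi_j<L'$, because $1+S_j\ge\kappa'$. For $n>j$,
\[
\xi_n\le\frac{|m_n|^2}{2\hat\tau_j}\le\frac12\big(\sqrt{2\xi_j}+\beta\big)^2\le\xi_j+\beta\sqrt{2L'}+\frac{\beta^2}2=\xi_j+\frac\theta2.
\]
With \eqref{eq:step}, this gives $\ell_n\le\ell_j+\theta<\varepsilon$. Therefore, by \eqref{eq:T0} and \eqref{eq:eta},
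\[
\bP\big[\sup_n\ell_n>\varepsilon\big]\le\bP[T=0]+\sum_{j=0}^{\bar n-1}\bP[E_j]\le\delta.
\]
Averaging over $\omega$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:open}}\label{app:open}
The following lemma reduces the error of the network to the precisions of the individual robots.

\begin{seclem}\label{lem:err}
\begin{enumerate}
\item[(a)] Every Gaussian protocol that achieves rendezvous satisfies
\begin{equation}\label{eq:mmse}
J\ge\sum_iw_i\lim_{t\to\infty}\bE\frac1{1+S_i(t)}.
\end{equation}
\item[(b)] Consider the controller \eqref{eq:ctrl} with independent $\gamma_i(k)\sim\mathrm{Bernoulli}(p_i)$, $p_i>0$. Suppose that $h_{i,n}$ is a function of the normalized outputs of the earlier messages of robot $i$, and that $C^{-1}\alpha_i^n\le h_{i,n}\le C\alpha_i^n$ for a deterministic constant $C$. Then rendezvous is achieved, $\bE|x_i(k)-x^*|^2$ decays geometrically, and \eqref{eq:mmse} is an equality.
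\end{enumerate}
\end{seclem}
\begin{proof}
(a) Let $\cI(\infty)$ be generated by all $\cI(t)$. By \eqref{eq:split}, $x^*=\lim_kc_i(k)$, so $x^*$ is $\cI(\infty)$-measurable. By $L^2$ martingale convergence,
\[
J\ge\bE\big|\bar x-\bE[\bar x\mid\cI(\infty)]\big|^2=\lim_t\bE\big|\bar x-\bE[\bar x\mid\cI(t)]\big|^2.
\]
By Lemma~\ref{lem:post}(a), this limit is the right side of \eqref{eq:mmse}.

(b) Stack the $c_i(k)$ as the rows of $c(k)$. Let $W(k)$ be the identity minus the Laplacian with weights $a_{ij}\gamma_i(k)\gamma_j(k)$. Then $c(k+1)=W(k)c(k)+e(k)$, where
\begin{align*}
e_i(k)&=\sum_ja_{ij}\gamma_i(k)\gamma_j(k)\big(y_j(k)-y_i(k)\big)+\sqrt{r_i}\big(m_i(k)-m_i(k-1)\big),\\
y_i(k)&:=\alpha_i^k\sqrt{r_i}X_i+\gamma_i(k)\sigma_i(k)\zeta_i(k).
\end{align*}
Write $\|\cdot\|$ for the root mean square of the Frobenius norm. A message sent at time $k$ has number $n\le k$, so $\sigma_i^2(k)\le Cr_i\alpha_i^k$. Hence $\|y_i(k)\|$ decays geometrically. The number of messages that robot $i$ sends before time $k$ is binomial with parameters $k$ and $p_i$. By Lemma~\ref{lem:post}(a) and orthogonality of martingale increments,
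\begin{equation}\label{eq:dm}
\begin{aligned}
\bE|m_i(k)-m_i(k-1)|^2&=\bE\Big[\frac2{1+S_i(k-1)}-\frac2{1+S_i(k)}\Big]\\
&\le2\bE h_i(k)\le2C(1-p_id_i)^k.
\end{aligned}
\end{equation}
Thus $\|e(k)\|$ decays geometrically.

Let $\Pi:=I_N-\mathbf 1\mathbf 1^\top/N$. Each $W(k)$ is symmetric and stochastic, so it commutes with $\Pi$ and has operator norm at most $1$. It is also independent of $c(k)$. With probability at least $\prod_ip_i>0$, it equals $W:=I_N-D+A$. The matrix $W$ is irreducible with positive diagonal, so its operator norm on $\mathbf 1^\perp$ is less than $1$. Consequently, for some $\lambda<1$,
\[
\|\Pi c(k+1)\|\le\lambda\|\Pi c(k)\|+\|e(k)\|,
\]
and $\|\Pi c(k)\|$ decays geometrically.

The coupling terms in \eqref{eq:ctrl} cancel when summed over $i$. Hence
\[
\frac1N\sum_ic_i(k+1)=\frac1N\sum_i\big(\mu_i+\sqrt{r_i}\,m_i(k)\big)=\bE[\bar x\mid\cI(k)].
\]
By \eqref{eq:dm}, this converges geometrically in $L^2$ to $x^*:=\bE[\bar x\mid\cI(\infty)]$. By the decay of $\Pi c(k)$ and \eqref{eq:split}, so does every $x_i(k)$. The mean-square errors are summable, so the convergence is also almost sure. For this $x^*$, equality holds in (a).
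\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:open}.}
Drop the index $i$ and let $\varphi(s):=\mathbf 1_{\{s>0\}}\min\{e^\varepsilon,1+s\}$. By \eqref{eq:tail}, privacy means that $\bE\varphi(S(t))\le\kappa$ for all $t$. We claim that
\[
\frac1{1+s}\ge\frac2\kappa-\frac{\varphi(s)}{\kappa^2}\qquad\text{for all }s\ge0.
\]
For $s=0$ this follows from $\kappa\ge2$. For $1<1+s\le e^\varepsilon$ it is the tangent inequality for $1/x$ at $x=\kappa$. For $1+s>e^\varepsilon$ the right side is $(2-1/\delta)/\kappa\le0$. Taking expectations gives $\bE[1/(1+S(t))]\ge1/\kappa$, and Lemma~\ref{lem:err}(a) gives the lower bound.

To attain it, use \eqref{eq:ctrl} with $h_{i,n}=(\kappa_i-1)d_i\alpha_i^n$. This protocol is open-loop, and $1+S_i(t)$ increases to $\kappa_i$. It is private by \eqref{eq:tail}, and its error is $\sum_iw_i/\kappa_i$ by Lemma~\ref{lem:err}(b).

Finally, the stated baseline parameters give $\rho_i=\alpha_i$ and $\bar S_i=\kappa_i-1$, so $\delta_i^*=\delta_i$ by \eqref{eq:closed}. With $v_i(k):=\sigma_i(k)\zeta_i(k)$, the dynamics are $x(k+1)=Wx(k)+Av(k)$. The noise is almost surely summable and $W^k\to\mathbf 1\mathbf 1^\top/N$. The robots therefore meet at $x^*=\bar x+N^{-1}\sum_id_i\sum_kv_i(k)$, and
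\[
J=\frac2{N^2}\sum_i\frac{d_i^2\sigma_i^2}{1-\alpha_i}=\sum_i\frac{w_i}{\kappa_i-1}.
\]
This proves the last claim.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Both parts rest on \eqref{eq:mart}. Drop the index $i$ and put $Y:=e^{|X|^2/2}$, so that $\bP[Y>y]=1/y$ for $y\ge1$.

(i) Fix $t$, write $S=S(t)$ and $\ell=\ell(t)$, and put
\[
U:=\bE\big[\min\{Y,1/\delta\}\mid\cI(t)\big].
\]
Whatever the protocol, $U\le1/\delta$ and $\bE U=1+\log(1/\delta)$. We claim that
\begin{equation}\label{eq:dual}
U\le\frac{\kappa+1}{\delta}\cdot\frac1{1+S}+\frac1\delta\mathbf 1_{\{\ell>\varepsilon\}}.
\end{equation}
If $\ell>\varepsilon$ or $S\le\kappa$, the right side is at least $1/\delta$. In the remaining case, $\ell\le\varepsilon$ and $S>\kappa$, and \eqref{eq:mart} gives
\[
U\le\frac{e^\varepsilon}{S}=\frac\kappa\delta\cdot\frac{1+S}{S}\cdot\frac1{1+S}\le\frac{\kappa+1}\delta\cdot\frac1{1+S}.
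\]
This proves \eqref{eq:dual}. Taking expectations and using $\bP[\ell>\varepsilon]\le\delta$, we obtain
\[
\bE\frac1{1+S(t)}\ge\frac{\delta\log(1/\delta)}{\kappa+1}\qquad\text{for every }t.
\]
Part (i) now follows from Lemma~\ref{lem:err}(a).

(ii) The value of $T\in\{0,\dots,\bar n\}$ determines the whole sequence \eqref{eq:rule}. There are thus finitely many possible sequences, each positive and eventually geometric with ratio $\alpha$. Lemma~\ref{lem:err}(b) therefore applies. It gives the convergence claims and $J=\sum_iw_i\bE[1/(1+S_i(\infty))]$.

Condition on $\omega$ as in Appendix~\ref{app:alg}. The event $\{T=n\}$ belongs to $\cI(k_n)$, and $\ell_n\ge\varepsilon'$ on it. By \eqref{eq:mart},
\[
\bE\Big[\frac1{S_n};T=n\Big]\le e^{-\varepsilon'}\bE\Big[\frac{e^{\ell_n}}{S_n};T=n\Big]=e^{-\varepsilon'}\bE[Y;T=n].
\]
Sum over $1\le n\le\bar n$. The event $\{T\ge1\}=\{\xi_0<L'\}$ belongs to $\cI(k_0)$, so we may apply \eqref{eq:mart} again at time $k_0$:
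\begin{align*}
\bE\Big[\frac1{1+S(\infty)};T\ge1\Big]&\le e^{-\varepsilon'}\bE[Y;T\ge1]
=e^{-\varepsilon'}\bE\Big[\frac{\kappa'e^{\xi_0}}{\kappa'-1};\xi_0<L'\Big]\\
&=\frac{\delta'}{\kappa'-1}\int_0^{L'}e^xe^{-x}\,dx=\frac{\delta'L'}{\kappa'-1}.
\end{align*}
The event $\{T=0\}$ has probability $\delta'$, and $1+S(\infty)=\kappa'+H$ on it. Adding the two contributions gives \eqref{eq:ach}.

By Theorem~\ref{thm:alg}, the algorithm is pathwise private for every admissible $\theta$, $\eta_i$ and $H$, and for all $p_i\in(0,1]$. Letting $\theta\to0$ and $H\to\infty$ in \eqref{eq:ach} gives the upper bound in \eqref{eq:sandwich}, also under the additional requirements in the theorem. The lower bound is (i).\qed

\end{document}
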